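# Detecting Partial Observability One Line at a Time: An Elementary Proof of the Lambda Discrepancy Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the $\lambda$-discrepancy, the distance between two TD($\lambda$) value functions in a partially observable decision process. Its main guarantee is a dichotomy: it is either non-zero for almost all policies or zero for all of them. The existing proof uses real-analytic functions of several variables and a theorem on their zero sets. We give an elementary proof by restricting to a line segment of policies, where the claim reduces to the fact that a non-zero polynomial in one variable has finitely many roots. The proof starts from the definition of TD($\lambda$) and needs no separate case for deterministic policies or other policies on the boundary of the policy set.

## 1 Introduction

Temporal difference learning (Sutton, 1988) estimates the value of an observation from the values of later ones. When observations are not Markov, the result can depend on the parameter $\lambda$ that controls this bootstrapping. The paper *Resolving Partial Observability in Decision Processes via the Lambda Discrepancy* (henceforth RPO) uses that dependence as a test for partial observability. Its Theorem 1, which reappears in Allen et al. (2024), says that if any policy reveals a discrepancy, then almost every policy does.

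RPO first derives a tensor formula for the TD($\lambda$) fixed point. It then checks that each factor is real analytic in the policy, and applies the zero-set theorem for analytic functions of several variables (Mityagin, 2020). That argument takes place in the interior of the policy set. At the boundary, some observations may never occur, and the conditional probabilities in the formula need not have limits.

We work on one line segment at a time. A bounded rational function of one variable has no poles, and a non-zero one has finitely many roots. The first fact handles the boundary, and the second, with an integration in polar coordinates, replaces the analytic theory.

Our contributions are as follows:

1. We derive the TD($\lambda$) fixed point from a one-step recursion, using only square matrices.
2. We prove the dichotomy on the whole policy set, without analytic functions or any zero-set theorem in several variables.
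3. We obtain a stronger conclusion from the same proof: a segment containing one policy with non-zero discrepancy contains only finitely many with zero discrepancy.

The complete proof for $\gamma<1$ is in Appendices A and B. Appendix C extends it to undiscounted episodic tasks.

## 2 Background

A POMDP has finite sets of states $S$, observations $\Omega$, and actions $A$. It also has transition probabilities $T(s'|s,a)$, observation probabilities $\Phi(\omega|s)$, rewards $R(s,a)$, a start distribution $p_0$, and a discount factor $\gamma$, which lies in $[0,1)$ until Appendix C. Rows of $T$ may sum to less than one, with the remainder ending the episode. The policies $\pi(a|\omega)$ form a compact convex subset of $\mathbb{R}^n$, where $n=|\Omega|(|A|-1)$. "Almost all" refers to Lebesgue measure on this set.

Under a policy $\pi$, the triples $z=(s,\omega,a)$ form a Markov chain with start vector and transition matrix

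$$p(z)=p_0(s)\,\Phi(\omega|s)\,\pi(a|\omega),\qquad P(z,z')=T(s'|s,a)\,\Phi(\omega'|s')\,\pi(a'|\omega').$$

The matrix $P$ is *substochastic*: it is non-negative with row sums at most one. For any such matrix $B$, the inverse $(I-\gamma B)^{-1}$ exists and equals $\sum_{k\ge0}(\gamma B)^k$. The discounted occupancy of the chain is

$$d=\sum_{k\ge 0}p\,(\gamma P)^k=p\,(I-\gamma P)^{-1}. \tag{1}$$

We write $d(s,\omega)$ and $d(\omega)$ for its marginals, so that $d(s,\omega,a)=d(s,\omega)\pi(a|\omega)$. A triple or observation is *visited* if its occupancy is positive. As in RPO, the states behind a visited observation receive the weights

$$w(s|\omega)=d(s,\omega)/d(\omega). \tag{2}$$

This quotient is undefined at unvisited observations. We call a full table of weights *admissible* if it satisfies Equation 2 at each visited $\omega$, and is non-negative with $\sum_s w(s|\omega)\le1$ at every other $\omega$.

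Given a value table $Q(\omega,a)$, the $m$-step return and $\lambda$-return from time $k$ are

$$G_k^{(m)}=\sum_{i=0}^{m-1}\gamma^i r_{k+i}+\gamma^mQ(\omega_{k+m},a_{k+m}),\qquad G_k^\lambda=(1-\lambda)\sum_{m\ge1}\lambda^{m-1}G_k^{(m)}.$$

For $\lambda=1$, the $\lambda$-return is the full discounted return. Rewards and values after termination are zero. The TD($\lambda$) update replaces $Q(\omega,a)$ with $\sum_s w(s|\omega)\,\mathbb{E}_\pi[G_0^\lambda\mid z_0=(s,\omega,a)]$, and $Q_\pi^\lambda$ denotes its fixed point.

## 3 A Dichotomy from One Variable

### 3.1 Value Functions on Triples

We regard $R$ and $Q$ as column vectors indexed by triples, each ignoring one coordinate. Averaging over the hidden state is then a square substochastic matrix $W$:

$$(Wq)(s,\omega,a)=\sum_{s'}w(s'|\omega)\,q(s',\omega,a).$$

**Lemma 1** *For any admissible weights and any $\lambda\in[0,1]$, the TD($\lambda$) update has the unique fixed point*

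$$Q_\pi^\lambda=W(I-\gamma B)^{-1}R,\qquad\text{where } B=P\big(\lambda I+(1-\lambda)W\big). \tag{3}$$

*Its entries at visited triples are the same for all admissible weights.*

*Proof:* See Appendix A.

Equation 3 is RPO's Equation 4 in matrix form. The second assertion lets us choose the undefined weights for our own convenience.

### 3.2 The Dichotomy

**Definition 1** *For $\lambda,\lambda'\in[0,1]$, the $\lambda$-discrepancy of a policy $\pi$ is*

$$\Delta Q_\pi^{\lambda,\lambda'}=\Big(\sum_{\omega\text{ visited}}\ \sum_a\pi(a|\omega)\big(Q_\pi^\lambda(\omega,a)-Q_\pi^{\lambda'}(\omega,a)\big)^2\Big)^{1/2}.$$

This is RPO's norm, taken over the observations at which Equation 2 defines the values. Section 4 discusses other norms. The discrepancy vanishes exactly when the two value functions agree at every visited triple, so it has the same zeros as

$$F(\pi)=\sum_z d(z)\big(Q_\pi^\lambda(z)-Q_\pi^{\lambda'}(z)\big)^2. \tag{4}$$

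**Theorem 1** *Fix a POMDP and $\lambda,\lambda'\in[0,1]$. Then $\Delta Q_\pi^{\lambda,\lambda'}$ is either non-zero for almost every policy $\pi$, or zero for every policy $\pi$.*

*Proof sketch:* Suppose $F(\pi_0)\neq0$. By Lemma 2 below, $F$ is a non-zero rational function along each ray from $\pi_0$, so it has finitely many zeros there. A measurable set that meets each such ray finitely often has volume zero. Appendix B contains the details.

### 3.3 Why Restrict to a Line?

Suppose that two actions, taken at the start of an episode with probabilities $x$ and $y$, lead to two states sharing an observation that occurs nowhere else. Equation 2 gives the first state weight $x/(x+y)$. This is bounded and rational, but it has no limit at $x=y=0$.

On a line $(x,y)=(\alpha t,\beta t)$, however, the factor $t$ cancels. In one variable, boundedness always forces such a cancellation. This leads to the following lemma.

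**Lemma 2** *For any policies $\pi_0$ and $\pi_1$, let $\pi_t=(1-t)\pi_0+t\pi_1$. Then $F(\pi_t)$ is given on all of $[0,1]$ by a single rational function of $t$ with no poles in that interval.*

*Proof:* See Appendix B.

## 4 Consequences

**Exploration.** RPO suggests escaping a zero discrepancy through perturbations such as $\epsilon$-greedy exploration. Theorem 1 alone does not justify this, since the perturbed policies lie on a line, which has measure zero when $n>1$. Lemma 2 gives a sufficient condition. If an exploration policy $\nu$ has non-zero discrepancy, then for *every* policy $\pi$, so does $(1-\epsilon)\pi+\epsilon\nu$ for all but finitely many $\epsilon\in[0,1]$.

**Other norms.** Allen et al. (2024) allow any norm with positive weight on the reachable observation-action pairs. Changing the norm or its positive weights does not move the zeros.

One may also count unplayed actions, provided that the resulting discrepancy is well defined, meaning independent of the admissible weights. Doing so clearly preserves the first alternative of Theorem 1. In the second alternative, join any $\pi_0$ to the uniform policy and use the weights constructed in Appendix B. For $0<t<1$, the policies $\pi_t$ play every action and visit the same observations, and the remaining observations have zero weights. The two value tables therefore agree in every entry. By continuity, they also agree at $t=0$.

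## 5 Related Work

Theorem 1 and the fixed-point formula are due to RPO. Allen et al. (2024) retain the proof by analyticity. We share with RPO the use of Cramer's rule to handle matrix inverses. Singh et al. (1994) characterized the TD(0) fixed point in POMDPs, and the recursion for the $\lambda$-return is standard (Watkins, 1989).

Rational dependence on parameters is a classical tool for decision processes. Blackwell (1962) used rational functions of one variable, the discount factor, to compare policies. Dadashi et al. (2019) studied MDP values along segments of policies. The closest work in technique is that of Müller and Montúfar (2022), who showed by Cramer's rule that POMDP occupancies and state values are rational in the policy, and who also considered segments. Those quantities do not involve the quotient in Equation 2. Replacing "analytic" by "rational" in RPO's proof would still leave both a zero-set argument in several variables and the boundary problem of Section 3.3.

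Finally, assigning beliefs at unreached observations by taking limits of perturbed policies follows the idea of consistent beliefs in Kreps and Wilson (1982). Showing that a set is null by slicing it into lines is a standard use of Fubini's theorem. Our proofs do not assume any result from the works discussed here.

## 6 Conclusion

On any segment of policies, the $\lambda$-discrepancy has the same zeros as a rational function of one variable. A single policy with non-zero discrepancy therefore leaves only finitely many exceptions in each direction. This proves the dichotomy on the entire policy set.

## A Proof of Lemma 1 (Fixed Point)

Splitting off the first step of each return gives

$$G_0^\lambda=r_0+\gamma\big(\lambda G_1^\lambda+(1-\lambda)Q(\omega_1,a_1)\big).$$

Hence $q(z)=\mathbb{E}_\pi[G_0^\lambda\mid z_0=z]$ is the unique solution of $q=R+\gamma P(\lambda q+(1-\lambda)Q)$. The update sends $Q$ to $Wq$. So $Q$ is fixed exactly when $Q=Wq$ with $q=R+\gamma Bq$. Since $B$ is substochastic, this gives Equation 3.

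Because $d\ge\gamma dP$, a positive entry of $\gamma P$ leads from a visited triple only to a visited triple. The same holds for $W$, because $d(s',\omega,a)=d(\omega)\,w(s'|\omega)\,\pi(a|\omega)$. Thus a visited entry of $W\sum_k(\gamma B)^kR$ uses only rows of $W$ at visited triples, and Equation 2 determines those rows. ∎

## B Proof of Lemma 2 and Theorem 1 (Dichotomy)

**Lemma 2.** A subscript $t$ denotes a quantity for the policy $\pi_t$. The entries of $p_t$ and $P_t$ are affine in $t$. By Cramer's rule and Equation 1, $d_t$ is rational with no poles in $[0,1]$.

If $d_t(\omega)$ is identically zero, set $w_t(\cdot|\omega)=0$. Otherwise, let $w_t(s|\omega)$ be the rational function $d_t(s,\omega)/d_t(\omega)$, *reduced to lowest terms*. These functions form a probability vector at every $t\in[0,1]$ other than the finitely many roots of $d_t(\omega)$. A rational function is unbounded on each side of a pole, so they have no poles in $[0,1]$. By continuity, they form a probability vector throughout. Hence $w_t$ is admissible for $\pi_t$ at every $t\in[0,1]$.

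By Lemma 1, we may compute $F(\pi_t)$ with these weights. The matrix $I-\gamma B_t$ is invertible throughout $[0,1]$, so Cramer's rule and Equation 3 show that both value functions are rational with no poles there. By Equation 4, so is $F(\pi_t)$. ∎

**Theorem 1.** If $n=0$, there is only one policy and the claim is immediate. Otherwise, suppose that $F(\pi_0)\neq0$ for some policy $\pi_0$, and let $N$ be the set of policies where $F=0$. This set is measurable: with zero weights at unvisited observations, $F$ is computed by finitely many arithmetic operations and tests $d(\omega)=0$.

Each ray from $\pi_0$ meets the policy set in a closed segment. By Lemma 2, $F$ is rational on that segment. It is non-zero at $\pi_0$, so the ray meets $N$ in finitely many points. In polar coordinates about $\pi_0$,

$$\operatorname{vol}(N)=\int_{\|u\|=1}\int_0^\infty \mathbf{1}_N(\pi_0+ru)\,r^{n-1}\,dr\,du=0.\qquad\blacksquare$$

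## C Undiscounted Episodic Tasks

When $\gamma=1$, the inverse that defines the occupancy, here and in RPO, exists only for *proper* policies. These are the policies whose episodes end almost surely from every state. We show that Theorem 1 still holds, with "every policy" meaning every proper policy.

Call a substochastic matrix *transient* if its powers tend to zero. By elementary finite Markov chain theory, this holds exactly when it has no non-empty *closed* set, meaning a set $C$ each of whose rows puts mass one on $C$. A policy is proper exactly when its matrix $P$ is transient.

Appendices A and B used $\gamma<1$ only for convergence of the geometric series. It therefore suffices to show that, if $\pi_0$ is proper, then $P_t$ and $B_t$ are transient for $0\le t<1$. The case $\pi_1=\pi_0$ then shows that $F(\pi_0)$ is defined, and Lemma 2 holds on $[0,1)$. Adding the improper policies, which satisfy $\det(I-P)=0$, to $N$ adds at most one point per ray.

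A closed set for $P_t=(1-t)P_0+tP_1$ would be closed for $P_0$, so $P_t$ is transient. The weights $w_t$ can thus be constructed on $[0,1)$ as before. If $\lambda>0$, a closed set for $B_t=\lambda P_t+(1-\lambda)P_tW_t$ would likewise be closed for $P_t$, so $B_t$ is transient.

If $\lambda=0$, factor $B_t=XY_t$ through the observations:

$$X\big((s,\omega,a),\omega'\big)=\sum_{s'}T(s'|s,a)\Phi(\omega'|s'),\qquad Y_t\big(\omega,(s,\omega,a)\big)=w_t(s|\omega)\,\pi_t(a|\omega),$$

with all other entries of $Y_t$ zero. Let $M_t=Y_tX$. Since $B_t^{k+1}=XM_t^kY_t$, it suffices to show that no non-empty $C\subseteq\Omega$ is closed for $M_t$. If $d_t(\omega)$ is identically zero for some $\omega\in C$, then that row of $M_t$ is zero and we are done.

Otherwise, all of $C$ is visited for all but finitely many $t$. For such a $t$, let $h>0$ be the probability of ever observing a member of $C$. Let $L_t=\|(I-P_t)^{-1}\mathbf 1\|_\infty$, the largest expected episode length from any triple. Then

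$$\sum_{\omega\in C}d_t(\omega)\le hL_t,\qquad \sum_{\omega\in C}d_t(\omega)\big(1-M_t(\omega,C)\big)\ge h.$$

The first inequality bounds the time spent in $C$ by the time remaining after first entry. The second sum is the expected number of exits from $C$, including termination, and almost every episode that enters $C$ exits it. Dividing gives

$$\min_{\omega\in C}M_t(\omega,C)\le 1-1/L_t.$$

Both sides are continuous on $[0,1)$, so this holds at every $t\in[0,1)$. Hence $C$ is never closed. ∎
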